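# Recovering Labels from Crowdsourced Data: A Short and Elementary Proof of Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

In the isotonic model of crowdsourcing, $n$ workers give noisy answers to a fraction $\lambda$ of $d$ binary tasks, and their abilities are monotone along an unknown ranking. Pilliat (2025) showed that a polynomial-time procedure, Iterative Spectral Voting, recovers the labels with the minimax loss $d/\lambda$ up to logarithmic factors. We give a short, self-contained proof of this theorem for the same procedure and the same model. It rests on one deterministic inequality between consecutive steps, and it imports no matrix concentration theorem. Its hypotheses are weaker than the original ones, and its bound is smaller by a logarithmic factor.

**Keywords:** Crowdsourcing, Isotonic, Minimax, Spectral Methods

## 1. Introduction

A crowdsourcing platform has to infer the answers to many questions from workers whose reliability it does not know. We consider $n$ *workers* and $d$ *tasks*. Task $k$ has an unknown *label* $x_k^*\in\{-1,1\}$, and an unknown *ability* $M_{ik}\in[0,1]$ measures how strongly the response of worker $i$ leans toward that label.

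In the classical model of Dawid and Skene (1979), ability does not vary with the task. The matrix $M$ then has rank one, which makes spectral methods natural (Ghosh et al., 2011). Permutation-based models ask only that $M$ be monotone after a reordering, so its rank can be large. Pilliat et al. (2024) studied ranking in such a model when the labels are known.

### 1.1. The Permutation-Based Model with Unknown Labels

Shah et al. (2020) introduced the problem with unknown labels, for matrices that are monotone in both workers and tasks. When each response is observed with probability $\lambda$ and $1/\lambda\le n\le d$, they showed that the minimax loss is $d/\lambda$ up to logarithms. Their optimal estimator is not known to be computable in polynomial time. Pilliat (2025) reached the same rate with a polynomial-time procedure, Iterative Spectral Voting (**ISV**), assuming monotonicity in the workers alone. To our knowledge, the proof in that paper is the only one available.

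### 1.2. Our Contributions

We prove Theorem 1 of Pilliat (2025) in full, including sub-Gaussian noise, Bernoulli observations and dependent subsamples. The most technical parts of the original analysis turn out to be unnecessary, and we use none of its lemmas. Our version has an explicit constant, one logarithm fewer, and a weaker condition on the number of steps. We also include a direct proof of the lower bound, so that the optimality claim is self-contained.

The procedure is Pilliat's, and so is the plan of showing that no label is wrong and that the loss decays geometrically. Section 4.3 says what we keep and what we replace.

### 1.3. Technical Overview

At each step, **ISV** turns a leading singular vector into weights $\tilde v_i$ on the workers. It then labels every remaining task $k$ whose weighted vote exceeds a threshold $\theta_k$. Three observations shorten the analysis.

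1. *The thresholds matter only through $\sum_k\theta_k^2$.* A single threshold is hard to bound, because the weights depend on the sampling pattern. After exchanging two sums, the total is controlled by the largest number of responses given by one worker, whatever the weights are.
2. *One test vector serves all monotone columns.* Giving weight $1/\sqrt r$ to the $r$-th best worker captures the norm of every column of $M$, up to a factor $\sqrt{\log(en)}$.
3. *Missing data and noise form one centered matrix.* A crude count of closed walks bounds its norm well enough.

Writing $L_t$ for the loss after $t$ steps, these observations give
$$\sqrt{L_{t-1}/\log(en)}\ \le\ \sqrt{L_{t-1}-L_t}+\varepsilon,$$
with $\varepsilon^2$ of order $d/\lambda$ up to logarithms. The theorem follows by squaring and iterating.

## 2. Problem Formulation

### 2.1. General Setting

The matrix $M\in[0,1]^{n\times d}$ is isotonic up to an unknown permutation $\pi^*$ of its rows:
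$$M_{\pi^{*-1}(i),k}\le M_{\pi^{*-1}(i+1),k}\qquad\text{for all } i<n,\ k\in[d].\tag{1}$$
Let $B$ have i.i.d. Bernoulli entries with parameter $\lambda\in(0,1]$. Let $E$ be independent of $B$, with independent centered entries satisfying $\mathbb E e^{sE_{ik}}\le e^{s^2/2}$ for all real $s$. We observe $B$ and
$$Y=B\odot\big(M\operatorname{diag}(x^*)+E\big),\tag{2}$$
where $\odot$ is the entrywise product.

### 2.2. Error Measure

An estimator $\hat x\in\{-1,0,1\}^d$ may abstain on a task by returning $0$. Following Shah et al. (2020) and Pilliat (2025), its loss is
$$\|M\operatorname{diag}(\hat x\ne x^*)\|_F^2=\sum_{i,k}M_{ik}^2\,\mathbf 1\{\hat x_k\neq x_k^*\}.$$
For a matrix $A$ and a set $S\subset[d]$, we write $A_S$ for $A$ with the columns outside $S$ set to zero. The norm $\|\cdot\|$ of a vector is Euclidean.

## 3. Results

The procedure $\mathbf{ISV}(Y,T,\delta)$, recalled in Section 4, depends on an even integer $T$ and on $\delta\in(0,1)$.

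**Theorem 1 (Upper Bound)** *Let $n\le d$ and $T\ge4\log^2(en)$. With probability at least $1-5\delta$, the output $\hat x$ of $\mathbf{ISV}(Y,T,\delta)$ satisfies $\hat x_k\in\{0,x_k^*\}$ for all $k\in[d]$, and*
$$\|M\operatorname{diag}(\hat x\ne x^*)\|_F^2\ \le\ 4\cdot10^5\;T\,\log(en)\log^3\!\Big(\frac{dT}{\delta}\Big)\,\frac d\lambda .\tag{3}$$

Theorem 1 of Pilliat (2025) assumes $1/\lambda\le n\le d$ and $T\ge1024e^2\log^2(end)$. It asserts, with probability at least $1-6\delta$, the same property of $\hat x$ and a loss of at most $CT\psi^5d/\lambda$, where $\psi=10^{10}\log(ndT/(\lambda\delta))$. Both logarithms in (3) are at most $10^{-10}\psi$, so our bound is at most $T\psi^4d/\lambda$. The original statement therefore follows with $C=1$.

The rate $d/\lambda$ cannot be improved (Shah et al., 2020). The following is Theorem 2 of Pilliat (2025), with a slightly better constant.

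**Theorem 2 (Lower Bound)** *Let $n\lambda\ge1$ and let the entries of $E$ be standard Gaussian. There is a constant matrix $M$ such that every estimator $\hat x$, even one that knows $M$, satisfies*
$$\max_{x^*\in\{-1,1\}^d}\mathbb E\|M\operatorname{diag}(\hat x\ne x^*)\|_F^2\ \ge\ \frac{2d}{27\lambda}.$$

## 4. Iterative Spectral Voting (ISV)

We recall the procedure of Pilliat (2025), without modification.

### 4.1. Subsampling

Independently of the data, draw i.i.d. indices $U_{ik}$ uniformly from $[T]$. For $\tau\in[T]$, set
$$B^{(\tau)}_{ik}=B_{ik}\mathbf 1\{U_{ik}=\tau\},\qquad Y^{(\tau)}=B^{(\tau)}\odot Y.$$
Each mask $B^{(\tau)}$ has i.i.d. Bernoulli entries with parameter $\lambda_0:=\lambda/T$. Different masks have disjoint supports, so they are not independent.

### 4.2. Spectral Voting

Let $S_t$ be the set of tasks still unlabeled after step $t$, with $S_0=[d]$. For $t=1,\dots,T/2$, step $t$ has two parts.

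**1. Principal Component Analysis.** Breaking ties by a fixed measurable rule, compute
$$\hat v\in\operatorname*{arg\,max}_{\|v\|=1}\big\|v^TY^{(2t-1)}_{S_{t-1}}\big\|,\qquad \tilde v_i=|\hat v_i|\wedge\sqrt{\lambda_0}.\tag{4}$$
The weights $\tilde v_i$ are nonnegative and $\|\tilde v\|\le1$.

**2. Weighted Voting.** Compute the votes and thresholds
$$\hat w_k=\tilde v^TY^{(2t)}_{\cdot k},\qquad \theta_k=\Big(2\log(dT/\delta)\sum_{i=1}^n\tilde v_i^2B^{(2t)}_{ik}\Big)^{1/2}.\tag{5}$$
Each $k\in S_{t-1}$ with $|\hat w_k|>\theta_k$ receives the final label $\hat x_k=\operatorname{sign}(\hat w_k)$. The other tasks of $S_{t-1}$ form $S_t$.

After the last step, set $\hat x_k=0$ for $k\in S_{T/2}$.

### 4.3. Related Arguments in the Literature

From Pilliat (2025) we keep the conditioning argument that excludes wrong labels, the $\ell_1$ bound on the cost of the truncation in (4), and the use of Pythagoras' theorem to measure progress. The idea that a single direction carries much of the Frobenius norm of an isotonic matrix is also taken from there. The differences are as follows.

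1. The original proof bounds the thresholds outside a small set of columns, uniformly over all admissible weights. This is its event $\xi_\Gamma^-$, which needs a dyadic decomposition, a pigeonhole argument, and a union bound over sparse vectors and column sets. The single line (12) replaces it.
2. The original proof extracts a large rectangle from the level sets of $M$ (its Lemma 8), and shows that all long intervals of workers are well sampled (its event $\xi_C^+$). Inequality (9) replaces both. That inequality is the classical embedding of the Lorentz space $\ell^{2,1}$ in $\ell^2$ (see Bennett and Sharpley, 1988). Shah et al. (2020) use a related fact about windows of top workers to analyze their WAN estimator.
3. The original proof treats noise and sampling separately, using matrix concentration theorems of Cai et al. (2022) and Pilliat et al. (2024). We prove one bound from scratch, by a crude form of Wigner's trace method as used by Füredi and Komlós (1981).

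The second change also closes a small gap. Proposition 7 of Pilliat (2025) contracts the loss by a factor $1-1/(512e^2\log^2(end))$ per step. For the smallest $T$ allowed there, this reduces the initial bound $nd$ only to about $nd/e$, so the printed argument needs a further logarithmic factor in $T$. Our factor is $1-1/(2\log(en))$, which covers the whole stated range.

## Appendix A. Proof of the Upper Bound (Theorem 1)

We define three events, state the one-step inequality, and deduce the theorem. Appendix B proves the inequality, and Appendix C bounds the probabilities. Throughout,
$$h=\log(en),\qquad q=\lceil\log(dT/\delta)\rceil,\qquad \eta=30\sqrt{q^3\lambda_0d},\qquad L_t=\|M_{S_t}\|_F^2 .$$

### A.1. High probability events

Consider the following events:

- $\xi_{\rm sign}$: $\ \hat x_k\in\{0,x^*_k\}$ for all $k\in[d]$.
- $\xi_{\rm row}$: $\ \sum_kB^{(2t)}_{ik}\le3q\lambda_0d$ for all $i\in[n]$ and $t\in[T/2]$.
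- $\xi_{\rm op}$: $\ \|Y^{(\tau)}-\lambda_0M\operatorname{diag}(x^*)\|_{\rm op}\le\eta$ for all $\tau\in[T]$.

**Lemma 3** *The event $\xi_{\rm sign}$ fails with probability at most $\delta/2$. If $\lambda_0d\ge1$, then $\xi_{\rm row}$ and $\xi_{\rm op}$ fail with probability at most $\delta/2$ and $4\delta$, respectively.*

### A.2. Exponential decay of the loss and conclusion

**Proposition 4** *On $\xi_{\rm row}\cap\xi_{\rm op}$, every step $t\in[T/2]$ satisfies*
$$\sqrt{L_{t-1}/h}\ \le\ \sqrt{L_{t-1}-L_t}+5\eta/\lambda_0.\tag{6}$$

On $\xi_{\rm sign}$, the first claim of Theorem 1 holds and the loss equals $L_{T/2}$. If $\lambda_0d<1$, then $L_{T/2}\le nd\le d^2<Td/\lambda$ and we are done.

Otherwise, all three events hold with probability at least $1-5\delta$. Squaring (6), using $(a+b)^2\le2a^2+2b^2$ and rearranging gives
$$L_t\le\Big(1-\frac1{2h}\Big)L_{t-1}+\frac{25\eta^2}{\lambda_0^2}.$$
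Since $L_0\le nd$ and $T\ge4h^2$, iteration yields
$$L_{T/2}\ \le\ e^{-T/(4h)}nd+\frac{50h\eta^2}{\lambda_0^2}\ \le\ d+45000\,hq^3\frac d{\lambda_0}.\tag{7}$$
As $T\ge4$, we have $q\le2\log(dT/\delta)$, and (3) follows. ∎

## Appendix B. Proof of Proposition 4

This section is deterministic. Fix $t$, and write $S=S_{t-1}$ and $S'=S_t$. Deleting columns cannot increase an operator norm, and changing the signs of the columns of a matrix $A$ does not change $\|v^TA\|$. Hence $\xi_{\rm op}$ gives
$$\Big|\,\|v^TY^{(\tau)}_K\|-\lambda_0\|v^TM_K\|\,\Big|\le\eta\qquad\text{for all }\tau\in[T],\ K\subset[d],\ \|v\|\le1.\tag{8}$$

**Step 1: A test vector.** If $a_1\ge\dots\ge a_n\ge0$, then $ra_r^2\le\|a\|^2$ for each $r$. Therefore $\|a\|^2\le\sum_ra_r\|a\|/\sqrt r$, that is,
$$\|a\|\le\sum_{r=1}^n\frac{a_r}{\sqrt r}.\tag{9}$$
Let $u\in\mathbb R^n$ give weight $1/\sqrt{hr}$ to the $r$-th best worker in the order (1). Then $\|u\|\le1$, because $\sum_{r\le n}1/r\le h$. Applying (9) to each column of $M_S$ and summing the squares gives $\|u^TM_S\|\ge\sqrt{L_{t-1}/h}$.

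**Step 2: The singular vector.** By Step 1, (8), the definition of $\hat v$, and (8) again,
$$\lambda_0\sqrt{L_{t-1}/h}\ \le\ \|u^TY_S^{(2t-1)}\|+\eta\ \le\ \|\hat v^TY_S^{(2t-1)}\|+\eta\ \le\ \lambda_0\|\hat v^TM_S\|+2\eta.\tag{10}$$

**Step 3: Truncation.** We have $|\hat v_i|\le\tilde v_i+\hat v_i^2/\sqrt{\lambda_0}$, as one sees by comparing $|\hat v_i|$ with $\sqrt{\lambda_0}$. Since $0\le M_{ik}\le1$ and $\|\hat v\|=1$, it follows that $|\hat v^TM_{\cdot k}|\le\tilde v^TM_{\cdot k}+1/\sqrt{\lambda_0}$ for each $k$. Thus
$$\|\hat v^TM_S\|\ \le\ \|\tilde v^TM_S\|+\sqrt{d/\lambda_0}\ \le\ \|\tilde v^TM_S\|+\eta/\lambda_0.\tag{11}$$

**Step 4: The vote.** Every task $k\in S'$ satisfies $|\hat w_k|\le\theta_k$. Exchanging the two sums, then using $\xi_{\rm row}$ and $\|\tilde v\|\le1$, we get
$$\|\tilde v^TY^{(2t)}_{S'}\|^2\le\sum_{k=1}^d\theta_k^2=2\log(dT/\delta)\sum_{i=1}^n\tilde v_i^2\sum_{k=1}^dB^{(2t)}_{ik}\le6q^2\lambda_0d\le\eta^2.\tag{12}$$
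By (8), this gives $\|\tilde v^TM_{S'}\|\le2\eta/\lambda_0$. Since $M_S=M_{S\setminus S'}+M_{S'}$,
$$\|\tilde v^TM_S\|\ \le\ \|M_{S\setminus S'}\|_F+2\eta/\lambda_0\ =\ \sqrt{L_{t-1}-L_t}+2\eta/\lambda_0.\tag{13}$$
Chaining (10), (11) and (13) proves (6). ∎

## Appendix C. Proofs for the High Probability Events (Lemma 3)

We use the Chernoff bound: if $\sigma>0$ and $\mathbb Ee^{sZ}\le e^{s^2\sigma^2/2}$ for all real $s$, then $\mathbb P(Z>z)$ and $\mathbb P(Z<-z)$ are at most $e^{-z^2/(2\sigma^2)}$ for $z\ge0$. Note also that $e^{-q}\le\delta/(dT)$.

**Control of $\xi_{\rm sign}$.** Fix a step $t$ and a task $k$. Since $\tilde v$ and $M$ are nonnegative,
$$x_k^*\hat w_k\ \ge\ Z:=x_k^*\sum_i\tilde v_iB^{(2t)}_{ik}E_{ik}.$$
Giving task $k$ the wrong sign at step $t$ therefore requires $Z<-\theta_k$.

Condition on $B$ and $U$, and then on the entries of $E$ in the supports of $B^{(1)},\dots,B^{(2t-1)}$. This fixes $\tilde v$ and $\theta_k$. The supports are disjoint, so the entries of $E$ that occur in $Z$ keep their joint law. Hence $Z$ is conditionally sub-Gaussian with $\sigma^2=\sum_i\tilde v_i^2B^{(2t)}_{ik}$, and (5) gives $\mathbb P(Z<-\theta_k)\le\delta/(dT)$. (When $\sigma=0$, we have $Z=\theta_k=0$.) A union bound over the $dT/2$ pairs $(k,t)$ gives $\delta/2$.

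**Control of $\xi_{\rm row}$.** From now on, $\lambda_0d\ge1$. The count $R=\sum_kB_{ik}^{(2t)}$ satisfies $\mathbb Ee^R=(1+(e-1)\lambda_0)^d\le e^{2\lambda_0d}$. Markov's inequality gives
$$\mathbb P(R>3q\lambda_0d)\le e^{-(3q-2)\lambda_0d}\le e^{-q}.$$
A union bound over the $nT/2\le dT/2$ pairs $(i,t)$ gives $\delta/2$.

**Control of $\xi_{\rm op}$.** Fix $\tau$. The matrix $W=Y^{(\tau)}-\lambda_0M\operatorname{diag}(x^*)$ has independent centered entries. Integrating the Chernoff bound gives $\mathbb EE_{ik}^{2q}\le2^{q+1}q!\le(2\sqrt q)^{2q}$. So for $1\le m\le2q$, the $L^m$ norm of $Y_{ik}^{(\tau)}$ is at most $\lambda_0^{1/m}(1+2\sqrt q)$. Centering at most doubles this norm, whence
$$\mathbb E|W_{ik}|^m\le\lambda_0(6\sqrt q)^m\qquad(1\le m\le2q).\tag{14}$$

With the convention $i_{q+1}=i_1$,
$$\|W\|_{\rm op}^{2q}\le\operatorname{tr}\big[(WW^T)^q\big]=\sum_{i_1,k_1,\dots,i_q,k_q}\ \prod_{s=1}^qW_{i_sk_s}W_{i_{s+1}k_s}.$$
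The sum runs over closed walks of length $2q$ in the complete bipartite graph of workers and tasks. A term has mean zero if its walk uses some edge exactly once. Every other walk uses $j\le q$ distinct edges, and by (14) its term has mean at most $\lambda_0^j(36q)^q$.

Such a walk visits at most $j+1\le2q$ vertices. It is determined by a list of $j+1$ vertices, with repetitions allowed, together with a position in that list for each of its $2q$ steps. As $n+d\le2d$, there are at most $(2d)^{j+1}(2q)^{2q}$ such walks. Using $2\lambda_0d\ge2$ to sum the geometric series,
$$\mathbb E\|W\|_{\rm op}^{2q}\ \le\ 2d\,(144q^3)^q\sum_{j=1}^q(2\lambda_0d)^j\ \le\ 4d\,(288\,q^3\lambda_0d)^q.$$
By Markov's inequality, $\mathbb P(\|W\|_{\rm op}>\eta)\le4d\,(288/900)^q\le4de^{-q}\le4\delta/T$. A union bound over $\tau$ gives $4\delta$. ∎

## Appendix D. Proof of the Lower Bound (Theorem 2)

We use the standard coordinatewise testing argument of Assouad. Pilliat (2025) applies it directly for $\lambda=1$ and through a Poisson model for $\lambda<1$. The direct computation works for every $\lambda$.

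Let all entries of $M$ equal $\mu=2/(3\sqrt{n\lambda})\le1$. Suppose that $x,x'\in\{-1,1\}^d$ differ only at coordinate $k$. Conditioning on $B$ shows that the corresponding laws of $(B,Y)$ have Kullback–Leibler divergence $n\lambda(2\mu)^2/2=8/9$. By Pinsker's inequality, $d_{TV}\le\sqrt{\mathrm{KL}/2}=2/3$, so
$$\mathbb P_x(\hat x_k\ne x_k)+\mathbb P_{x'}(\hat x_k\ne x'_k)\ge1/3.$$
When $x^*$ is uniform on $\{-1,1\}^d$, each label is therefore missed with probability at least $1/6$. Each miss costs $n\mu^2=4/(9\lambda)$. The average risk, and hence the maximum risk, is at least $2d/(27\lambda)$. ∎
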